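# Necessary and sufficient conditions for the asymptotic normality of kernel tail index estimators under random right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Necir and Soltane (2021) obtained the asymptotic normality of a Kaplan–Meier kernel estimator of the tail index. Their kernel is bounded, non-increasing and twice differentiable, both tails follow Hall's model, and more than half of the extremes are uncensored. We determine which kernels lead to a normal limit, whatever the proportion of uncensored extremes. Let an arbitrary integrable kernel be averaged over the Kaplan–Meier steps. For smooth Hall-type tails, the estimator is then asymptotically normal at rate $\sqrt k$ if and only if its variance integral is finite. For the unmodified estimator, with a kernel that is monotone near the origin, some normalization gives a normal limit if and only if the truncated variance integral is slowly varying. A studentized limit theorem needs only a power lower bound on the censoring tail. Both the kernel and the number of extremes may depend on the data, which allows the use of the optimal non-negative kernel.

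## 1. Introduction

### 1.1. A review of kernel estimation for complete data

Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$ with continuous distribution function (cdf) $F$. Suppose that $\overline F:=1-F$ is regularly varying at infinity with index $-1/\gamma_1<0$, written $\overline F\in\mathcal{RV}_{(-1/\gamma_1)}$. Throughout, $k=k_n$ is an integer sequence with $k\to\infty$ and $k/n\to0$.

Csörgő, Deheuvels and Mason (1985) smoothed the estimator of Hill (1975) by means of statistics of the form
$$\sum_{j=1}^k\frac jk K\Big(\frac jk\Big)\log\frac{X_{n-j+1:n}}{X_{n-j:n}},$$
whose asymptotic variance is $\gamma_1^2\int_0^1K^2$. The weights here are deterministic. Under censoring they become random, and the existing proofs handle this by a Taylor expansion of the kernel. We ask what is really required of $K$.

Accordingly, a *kernel* is any integrable Borel function $K$ on $(0,1]$ with $\int_0^1K=1$. It may be signed, unbounded and discontinuous. We put $g_K(s):=sK(s)$ and $g_K(0):=0$.

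## 2. Review of kernel estimation for censored data

Let $Y>0$ be a censoring variable, independent of $X$, with continuous cdf $G<1$. One observes $n$ independent copies of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1\{X\le Y\}$. The tail of $Z$ is $\overline H=\overline F\,\overline G$. When $\overline G\in\mathcal{RV}_{(-1/\gamma_2)}$, we write $p:=\gamma_2/(\gamma_1+\gamma_2)$ for the limiting proportion of uncensored extremes, and $\gamma:=p\gamma_1$. Hall's model is
$$\overline F(x)=C_1x^{-1/\gamma_1}\{1+D_1x^{-\beta_1}(1+o(1))\},\qquad \overline G(x)=C_2x^{-1/\gamma_2}\{1+D_2x^{-\beta_2}(1+o(1))\},\tag{2.1}$$
with $C_i,\beta_i>0$. We set $\beta_*:=\min(\beta_1,\beta_2)$.

Let $\delta_{(i)}$ be the concomitant of the order statistic $Z_{i:n}$, and put
$$z_j:=Z_{n-j:n},\qquad d_j:=\delta_{(n-j+1)},\qquad L_j:=\log\frac{z_{j-1}}{z_j},\qquad R_j:=\prod_{i=j+1}^k\Big(1-\frac{d_i}{i}\Big).\tag{2.2}$$
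For $1\le j\le k$, $R_j$ is the Kaplan–Meier estimate of $\overline F(z_j)/\overline F(z_k)$. The estimator of Necir and Soltane (2021) is
$$\widehat\gamma_{1,k}(K):=\sum_{j=2}^kg_K(R_{j-1})L_j.\tag{2.3}$$
The case $K\equiv1$ goes back to Worms and Worms (2014) and Beirlant, Worms and Worms (2019). The main theorem of Necir and Soltane states that
$$\sqrt k\,(\widehat\gamma_{1,k}(K)-\gamma_1)\xrightarrow{\mathcal D}\mathcal N(\lambda m_K,\sigma_K^2),\qquad \sigma_K^2:=\gamma_1^2\int_0^1s^{1-1/p}K^2(s)\,ds,\tag{2.4}$$
with a bias constant $m_K$ recalled in Section 3. It assumes that:

- $K$ is non-negative and non-increasing, and $K,K',K''$ are bounded;
- $p>1/2$ and (2.1) holds;
- $\sqrt k(k/n)^{\gamma\beta_*}\to\lambda$, with a further growth condition when $\lambda=0$.

Later work has relaxed some of these conditions. Guesmia, Necir and Meraghni (2025) obtained (2.4) for a Nelson–Aalen version under a general second-order condition on $F$, for the same kernels and $p>1/2$. Necir, Guesmia and Meraghni (2025, 2026) reached every $0<p<1$ with weights corresponding to the power kernels $(b/p)s^{b/p-1}$, $b>1$. Bladt and Rodionov (2023) treat integrals of a fixed function against the extreme Kaplan–Meier estimator. Bladt, Albrecher and Beirlant (2021) evaluate their kernels at the deterministic points $j/(k+1)$. We know of no necessary and sufficient condition on $K$ for (2.3).

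### 2.1. A step-averaged kernel estimator for $\gamma_1$

The $R_j$ are rational numbers. Changing $K$ on a null set can therefore alter (2.3) at will, and no integral condition alone can decide (2.4). We remove this obstacle by averaging, as is customary for $L$-statistics. Let
$$I_j:=\big(R_j(1-1/j),\,R_j\big],\qquad w_j=w_j(K):=\int_{I_j}K(s)\,ds,$$
and define
$$\overline\gamma_{1,k}(K):=\sum_{j=1}^kjw_jL_j,\qquad \widehat v(K):=k\sum_{j=1}^kd_jw_j^2.\tag{2.5}$$
Thus $jw_j$ is $R_j$ times the mean of $K$ over $I_j$. For $K\equiv1$ we recover the original estimator $\sum R_jL_j$ of Worms and Worms (2014).

These weights have two useful properties. First, $w_j$ is known before $(L_j,d_j)$ is observed. Second, the intervals $I_j$ with $d_j=1$ partition $(R_0,1]$, so that
$$\sum_{j=1}^kd_jw_j=\int_{R_0}^1K(s)\,ds.\tag{2.6}$$
Together they give an exact martingale decomposition with no derivative of $K$. The martingale method for censored data is due to Aalen (1978) and Gill (1980). Predictable Kaplan–Meier weights are familiar from the rank tests of Harrington and Fleming (1982).

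Section 3 states the results and Section 4 gives examples. The proofs are in Section 5, with auxiliary propositions and lemmas in the Appendix.

## 3. Main results

Let $\ell(x):=\log x+\gamma_1\log\overline F(x)$, and let $u_n$ satisfy $\overline H(u_n)=k/n$. We use the following assumptions.

- **[B1]** There are $\beta\ge0$, $\mu\in\mathbb R$ and a positive function $A\in\mathcal{RV}_{(-\beta)}$ tending to zero such that, with $h(x):=\int_1^xy^{-\beta-1}dy$ and for every $\epsilon>0$,
$$\sup_{x\ge1}x^{-\epsilon}\,|\ell(tx)-\ell(t)-\mu A(t)h(x)|=o(A(t)),\qquad t\to\infty.$$
- **[B2]** $\sqrt k\,A(u_n)\to\lambda<\infty$.
- **[B3]** There are $\theta\ge0$, $c>0$ and $t_0$ such that $\overline G(y)/\overline G(t)\ge c\,\{\overline F(y)/\overline F(t)\}^\theta$ for $y\ge t\ge t_0$.
- **[B4]** $\ell$ is locally absolutely continuous near infinity, and $\operatorname{ess\,sup}_{x\ge t}|x\ell'(x)|=O(A(t))$.

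The usual second-order condition on $F$, including a null second-order parameter, implies [B1] (de Haan and Ferreira, 2006, Theorem B.2.18). The von Mises condition [B4] is needed only in Theorem 3.1. We write
$$m_K:=\mu\gamma_1\int_0^1s^{\beta\gamma_1}K(s)\,ds,\qquad \|K\|^2:=\int_0^1s^{-\theta}K^2(s)\,ds.\tag{3.1}$$

Under (2.1), [B3] holds with $\theta=1/p-1$, so that $\sigma_K^2=\gamma_1^2\|K\|^2$. Moreover, [B1] holds with
$$\beta=\beta_1,\qquad A(t)=(C_1C_2)^{\gamma\beta_1}t^{-\beta_1},\qquad \mu=-\gamma_1\beta_1D_1(C_1C_2)^{-\gamma\beta_1},$$
and [B2] reads $\sqrt k(k/n)^{\gamma\beta_1}\to\lambda$. The mean $\lambda m_K$ then agrees with that of Necir and Soltane.

**Theorem 3.1.** *Assume [B1], [B2] and [B4], and let $K$ be any kernel.*

*(i) If [B3] holds and $\|K\|<\infty$, then $\widehat v(K)$ and $1/\widehat v(K)$ are bounded in probability, and*
$$\frac{\sqrt k\,(\overline\gamma_{1,k}(K)-\gamma_1)-\lambda m_K}{\gamma_1\sqrt{\widehat v(K)}}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3.2}$$
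*If also $\overline G\in\mathcal{RV}_{(-1/\gamma_2)}$, then $\gamma_1^2\widehat v(K)\to\sigma_K^2$ in probability and (2.4) holds for $\overline\gamma_{1,k}(K)$.*

*(ii) Suppose that the function $\log x+\gamma_2\log\overline G(x)$ also satisfies [B4], for some $\gamma_2>0$. If $\sigma_K^2=\infty$, then $\sqrt k\,|\overline\gamma_{1,k}(K)-b_n|\to\infty$ in probability, for every real sequence $b_n$.*

*(iii) If $G$ is as in (ii) and $\beta>0$, then for every $0<p<1$,*
$$\sqrt k\,(\overline\gamma_{1,k}(K)-\gamma_1)\ \text{is asymptotically normal}\iff\text{it is tight}\iff\sigma_K^2<\infty.$$

**Remark 3.1.** Part (iii) applies, with $\beta=\beta_*$, to any pair of Burr, Fréchet or heavy-tailed generalized Pareto laws. Part (i) also covers censoring tails that are not regularly varying, such as $\overline G(y)=y^{-1}e^{-\sin\log y}$, $y\ge1$. When $\lambda=0$, (3.2) yields confidence intervals without an estimate of $p$, which need not exist.

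**Remark 3.2.** Suppose only that $\overline G\in\mathcal{RV}_{(-1/\gamma_2)}$. Potter's inequalities give [B3] for each $\theta>1/p-1$. It is then sufficient that $\int_0^1s^{1-1/p-\epsilon}K^2(s)ds<\infty$ for some $\epsilon>0$.

This condition is also necessary if the conclusion is to hold for all such $G$. Suppose it fails. Take $F$ exactly Pareto, $k=\lfloor\sqrt n\rfloor$, and $\overline G$ continuous and proportional to $\overline F^{1/p-1+1/m}$ on $[x_m,x_{m+1}]$. Choose the $x_m\uparrow\infty$ inductively. If the $m$th piece is extended to infinity, part (ii) gives $n_m\ge m$ at which $\mathbf P(\sqrt k|\overline\gamma_{1,k}(K)-\gamma_1|>m)>1/2$. This inequality persists when $x_{m+1}$ is large enough. The resulting $\overline G$ lies in $\mathcal{RV}_{(-1/\gamma_2)}$, and tightness fails.

We return to the unmodified estimator (2.3). Let $\omega(t)$ be the total variation of $g_K$ on $[0,t]$, and let
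$$V(t):=\int_t^1s^{-\theta}K^2(s)\,ds.$$
Consider the conditions
$$\omega(1)<\infty,\qquad \omega^2(t)=o\big(t^{1+\theta}V(t)\big)\quad\text{as }t\downarrow0,\tag{3.3}$$
and
$$\overline G(x)/\overline F^{\theta}(x)\to c_1\in(0,\infty)\quad\text{as }x\to\infty,\qquad\theta=1/p-1>0.\tag{3.4}$$
Condition (3.4) follows from (2.1) and implies [B3].

**Theorem 3.2.** *Assume [B1]–[B3], and let the kernel $K$ satisfy (3.3).*

*(i) If $\|K\|<\infty$, all the conclusions of Theorem 3.1(i) hold for $\widehat\gamma_{1,k}(K)$.*

*(ii) Under (3.4), whether or not $\|K\|$ is finite, $\widehat v(K)/V(k^{-p})\to1$ in probability and*
$$\frac{\sqrt k\,(\widehat\gamma_{1,k}(K)-\gamma_1)-\lambda m_K}{\gamma_1\sqrt{V(k^{-p})}}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3.5}$$

**Theorem 3.3.** *Assume [B1], [B2] and (3.4), and let $k_{n+1}/k_n$ be bounded. Let the kernel $K$ be monotone near $0$ and of bounded variation on every $[\epsilon,1]$, $\epsilon>0$. The following are equivalent:*

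*(a) there are constants $a_n>0$ and $b_n$ with $(\widehat\gamma_{1,k}(K)-b_n)/a_n\xrightarrow{\mathcal D}\mathcal N(0,1)$;*

*(b) $V$ is slowly varying at $0$;*

*(c) condition (3.3) holds.*

*Moreover, $\sqrt k(\widehat\gamma_{1,k}(K)-\gamma_1)$ has a non-degenerate normal limit if and only if $\sigma_K^2<\infty$.*

**Remark 3.3.** A kernel of bounded variation has $\omega(t)=O(t)$, so it satisfies (3.3) and $\|K\|<\infty$ whenever $\theta<1$. Theorem 3.2(i) therefore contains the theorem of Necir and Soltane. Criterion (b) parallels the Lévy–Feller–Khinchin criterion for sums. Criteria for $L$-statistics of complete data were given by Mason and Shorack (1992).

Finally, fix $a>(1+\theta)/2$. Let $\mathcal K_a$ be the linear space of functions $K$ on $(0,1]$ for which $g_K$ is absolutely continuous on $[0,1]$ and
$$N_a(K):=\int_0^1s^{-a}|g_K'(s)|\,ds<\infty.$$
Since $\omega(t)\le t^aN_a(K)$, Theorem 3.2(i) applies to every kernel in $\mathcal K_a$.

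**Theorem 3.4.** *Under [B1]–[B3],*
$$\sup_{0\ne K\in\mathcal K_a}\frac{\sqrt k\,\big|\widehat\gamma_{1,k}(K)-\gamma_1\int_0^1K\big|}{N_a(K)}=O_{\mathbf P}(1).\tag{3.6}$$
*Let $K\in\mathcal K_a$ be a kernel, and let $\widehat K_n\in\mathcal K_a$ be data-dependent kernels with $N_a(\widehat K_n-K)=o_{\mathbf P}(1)$. Then*
$$\sqrt k\,\{\widehat\gamma_{1,\widehat k}(\widehat K_n)-\widehat\gamma_{1,k}(K)\}=o_{\mathbf P}(1)$$
*for $\widehat k=k$. If $\widehat K_n(1)=K(1)=0$, the same holds for any data-dependent $\widehat k$ with $\widehat k/k\to1$ in probability.*

### 3.1. Discussion on the asymptotic biases and variances

Assume (2.1) with $D_1\ne0$, and put $\alpha:=\gamma\beta_1$. The function $J(x):=px^{p-1}K(x^p)$ satisfies
$$\int_0^1J=1,\qquad\sigma_K^2=\frac{\gamma_1^2}{p}\int_0^1J^2,\qquad m_K=\mu\gamma_1\int_0^1x^\alpha J(x)\,dx.$$
The kernels with finite variance thus correspond exactly to the square-integrable $J$. By the Cauchy–Schwarz inequality, $\sigma_K^2\ge\gamma_1^2/p$, which is the variance of the adapted Hill estimator of Einmahl, Fils-Villetard and Guillou (2008). Equality requires the increasing kernel $K(s)=s^{1/p-1}/p$.

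### 3.2. The optimal kernel and number of upper extremes

For $K\ge0$, the asymptotic mean squared error $\sigma_K^2/k+(k/n)^{2\alpha}m_K^2$ is smallest at
$$k_K^*\sim\{\sigma_K^2n^{2\alpha}/(2\alpha m_K^2)\}^{1/(2\alpha+1)}.$$
Its minimum is an increasing function of $(\int J^2)^\alpha\int x^\alpha J$. This is the complete-data problem of Csörgő et al. (1985), whose solution is $J^*(x)=(1+1/\alpha)(1-x^\alpha)_+$.

To verify this, note that the functional is scale invariant over densities on $(0,\infty)$. We may therefore suppose that $\int x^\alpha J=\int x^\alpha J^*$. Then
$$\int JJ^*\ge(1+1/\alpha)\int(1-x^\alpha)J=\int J^{*2},$$
so $\int J^2\ge\int J^{*2}$, with equality only for $J=J^*$. Up to scale, the optimal non-negative kernel under censoring is therefore
$$K^*(s)=\frac{1+\alpha}{p\alpha}\,s^{1/p-1}\big(1-s^{\alpha/p}\big).$$

This kernel is neither non-increasing nor a pure power. Its minimal asymptotic mean squared error is thus strictly below that of every non-increasing kernel and every power kernel reviewed in Section 2.

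For $1/(2p)<a<1/p$, dominated convergence shows that $K^*$ is continuous in $(p,\alpha)$ for the norm $N_a$. By Theorem 3.4, consistent estimators of $p$ and $\alpha$ and a ratio-consistent estimator of $k^*_{K^*}$ may be plugged in without changing the limit law. No rate of convergence is required of them.

## 4. Examples

We illustrate the criteria analytically, under [B1], [B2] and (3.4), with $k_{n+1}/k_n$ bounded. Kernels are given up to their normalizing constant.

**A kernel unbounded on every interval.** Let $(r_i)$ enumerate the rationals of $(0,1)$, and let $K(s)=s^{\theta/2}\sum_i2^{-i}|s-r_i|^{-1/3}$ almost everywhere. Then $\|K\|<\infty$. Under [B4], $\overline\gamma_{1,k}(K)$ satisfies (2.4).

**Kernels on the boundary.** Let $K(s)=s^{1/(2p)-1}\{\log(e/s)\}^{-b}$. Then $V$ is slowly varying for every real $b$. The estimator (2.3) is asymptotically normal at rate $\sqrt k$ if $b>1/2$, at rate $\sqrt{k/\log\log k}$ if $b=1/2$, and at rate $\sqrt k\,(\log k)^{b-1/2}$ if $b<1/2$.

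**The usual kernels.** For the indicator, biweight, triweight and quadweight kernels, $V$ is slowly varying exactly when $p\ge1/2$.

**Slow growth of $V$ is not enough.** Let $p>1/2$, let $t_i\le4^{-i}$ decrease to zero, and put
$$K=\sum_i2^{i/2}t_i^{1/(2p)-1}\mathbf 1_{(0,t_i]}.$$
The $i$th term has squared norm $2^i/(1-\theta)$. Hence $V(t_i)=O(2^i)$, while $V(t_i/2)-V(t_i)$ is at least a constant times $2^i$. So $V$ is not slowly varying, and no normalization gives a normal limit. Yet $K$ is non-increasing, and a sparse choice of the $t_i$ makes $V$ grow as slowly as one likes.

## 5. Proofs

Write $\kappa:=1+\theta$, $t_k:=k^{-1/\kappa}$ and $g:=g_K$. Under (3.4), $t_k=k^{-p}$. Let $\mathcal F_j$ be generated by $(Z_{i:n},\delta_{(i)})$, $i\le n-j$. These $\sigma$-fields increase as $j$ decreases, and $z_j$, $R_j$, $w_j$ are $\mathcal F_j$-measurable. Put
$$S_j:=\frac{\overline F(z_j)}{\overline F(z_k)},\qquad W_j:=\frac{\overline H(z_j)}{\overline H(z_k)},\qquad e_j:=j\log\frac{S_j}{S_{j-1}},\qquad \xi_j:=e_j-d_j,$$
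and $\ell_j:=\ell(z_{j-1})-\ell(z_j)$, so that $L_j=\gamma_1e_j/j+\ell_j$. Define
$$M(K):=\sqrt k\sum_{j=1}^kw_j\xi_j,\qquad \mathcal B(K):=\sqrt k\sum_{j=1}^kjw_j\ell_j,\qquad T(K):=\sqrt k\max_{1\le j\le k}\int_{I_j}|K|.$$
For any integrable $K$, (2.6) gives the exact identity
$$\sqrt k\Big\{\overline\gamma_{1,k}(K)-\gamma_1\int_0^1K\Big\}=\gamma_1M(K)+\mathcal B(K)-\gamma_1\sqrt k\int_0^{R_0}K.\tag{5.1}$$
The last term is at most $\gamma_1T(K)$ in absolute value, because $(0,R_0]\subset I_1$.

For the estimator (2.3), let $g_1:=0$ and $g_j:=g(R_{j-1})$ for $j\ge2$, and put
$$\widehat{\mathcal B}(K):=\sqrt k\sum_{j=2}^kg_j\ell_j,\qquad\Delta(K):=\sqrt k\sum_{j=1}^k|g_j-jw_j|\frac{e_j}j.$$
In the same way,
$$\Big|\sqrt k\Big\{\widehat\gamma_{1,k}(K)-\gamma_1\int_0^1K\Big\}-\gamma_1M(K)-\widehat{\mathcal B}(K)\Big|\le\gamma_1\{\Delta(K)+T(K)\}.\tag{5.2}$$

With $\omega_i:=\omega(2^{-i})$ and $x_i:=k2^{-i\kappa}$, we measure the variation of $g$ by
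$$\Omega(K):=\sqrt k\sum_{i\ge0}\omega_i\min(1,x_i^{-1})=\sum_{i\ge0}2^{i\kappa/2}\omega_i\min(x_i^{1/2},x_i^{-1/2}),\qquad\Theta(K):=\sum_{i\ge0}2^{i/4}\omega_i.$$
Summing geometric series gives, with a constant $C_\kappa$ depending only on $\kappa$,
$$\Omega(K)+\Theta(K)\le C_\kappa\sup_{0<t\le1}t^{-\kappa/2}\omega(t).\tag{5.3}$$

Finally, for $s>0$ let
$$y_t(s):=\inf\{y\ge t:\overline F(y)\le s\overline F(t)\},\qquad\psi_t(s):=\overline G(t)/\overline G(y_t(s)).$$
The function $\psi_t$ is non-increasing. Under [B3], $1\le\psi_t(s)\le c^{-1}s^{-\theta}$ for $s\le1$ and $t\ge t_0$.

### 5.1. Proof of Theorem 3.1

**Part (i).** By Lemma 6.1,
$$T(K)=o_{\mathbf P}(1),\qquad \widehat v(K)=\int_0^1K^2\psi_{z_k}+o_{\mathbf P}(1),\qquad M(K)/\sqrt{\widehat v(K)}\xrightarrow{\mathcal D}\mathcal N(0,1).$$
When $z_k\ge t_0$, the integral lies between $1$ and $c^{-1}\|K\|^2$. If $\overline G\in\mathcal{RV}_{(-1/\gamma_2)}$, then $y_t(s)/t\to s^{-\gamma_1}$ and $\psi_t(s)\to s^{1-1/p}$. The integral then tends to $\sigma_K^2/\gamma_1^2$ by dominated convergence. In view of (5.1), it remains to prove that $\mathcal B(K)\to\lambda m_K$ in probability.

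Let $\eta_n:=\operatorname{ess\,sup}_{x\ge z_k}|x\ell'(x)|$. By [B2], [B4] and Proposition 6.2(c), $\eta_n=O_{\mathbf P}(k^{-1/2})$. Since $|\ell_j|\le\eta_nL_j$, we have
$$|\ell_j|\le2\gamma_1\eta_ne_j/j\qquad\text{when }\eta_n\le1/2.$$
For any integrable $f$, Proposition 6.1 gives
$$\mathbf E\sum|w_j(f)|e_j=\mathbf E\sum|w_j(f)|d_j\le\int_0^1|f|.$$
Hence $\mathcal B(f)=O_{\mathbf P}(\int|f|)$, with constants that do not depend on $f$.

Now let $\phi$ be continuously differentiable with compact support in $(0,1)$. By Lemma 6.2 and (5.3),
$$|\mathcal B(\phi)-\widehat{\mathcal B}(\phi)|=O_{\mathbf P}(\eta_n\Delta(\phi))=o_{\mathbf P}(1).$$
Lemma 6.3 then gives $\mathcal B(\phi)\to\lambda m_\phi$ in probability. Such $\phi$ are dense in $L^1$, and both $\mathcal B(K)$ and $m_K$ are linear in $K$. The claim follows.

**Part (ii).** First let $F$ and $G$ be exactly Pareto. Then [B3] holds with $\theta=1/p-1$, and $\psi_t(s)=s^{-\theta}$ on $(0,1]$. For a continuous $\phi\ne0$ with compact support in $(0,1)$, the Cauchy–Schwarz inequality and Proposition 6.3 give
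$$\widehat v(K)\ge\frac{\{k\sum d_jw_j(K)w_j(\phi)\}^2}{\widehat v(\phi)}\xrightarrow{\mathbf P}\frac{(\int_0^1K\phi\,s^{-\theta}ds)^2}{\|\phi\|^2}.$$
Since $\|K\|=\infty$, the Riesz representation theorem shows that the right side is unbounded in $\phi$. Thus $k\sum w_j^2\ge\widehat v(K)\to\infty$ in probability.

In this model the variables $jL_j/\gamma$ are independent standard exponentials, independent of $(d_j)$. Given $(d_j)$, the variable $\sqrt k\,\overline\gamma_{1,k}(K)$ therefore has a log-concave law with variance $\gamma^2k\sum w_j^2$. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Hence, for every $x>0$,
$$\mathbf P\big(\sqrt k|\overline\gamma_{1,k}(K)-b_n|\le x\big)\le\mathbf E\min\Big\{1,\frac{2x}{\gamma(k\sum w_j^2)^{1/2}}\Big\}\to0.\tag{5.4}$$

In the general case, condition on $z_k=u$. The estimator is then a symmetric function of $k$ independent pairs with the law $Q_u$ of $(\log(Z/u),\delta)$ given $Z>u$. The two cause-specific hazards of $Q_u$ are $(1-\epsilon_i(t))/\gamma_i$, $i=1,2$. By [B2] and [B4], $|\epsilon_i|\le\eta=O(k^{-1/2})$, uniformly for $u_n/2\le u\le2u_n$.

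Let $Q$ be the law with $\epsilon_1=\epsilon_2=0$. At a point with time $t$ and cause $i$,
$$\frac{dQ_u}{dQ}=(1-\epsilon_i(t))\exp\int_0^t\Big(\frac{\epsilon_1}{\gamma_1}+\frac{\epsilon_2}{\gamma_2}\Big),\qquad\Big|\frac{dQ_u}{dQ}-1\Big|\le\eta\Big(1+\frac t\gamma\Big)e^{\eta t/\gamma}.$$
Under $Q$, $t/\gamma$ is standard exponential, so $\int(dQ_u/dQ)^2dQ=1+O(1/k)$. The Cauchy–Schwarz inequality gives $Q_u^{\otimes k}(E)\le C\,Q^{\otimes k}(E)^{1/2}$ for every event $E$. As $z_k/u_n\to1$ in probability, the convergence in (5.4) carries over.

**Part (iii).** If $\beta>0$, [B4] shows that $\ell(x)$ and $\log x+\gamma_2\log\overline G(x)$ have finite limits. So (3.4) holds and $\sigma_K^2=\gamma_1^2\|K\|^2$. Now apply (i) and (ii). ∎

### 5.2. Proof of Theorem 3.2

By (3.3), $-tV'(t)=t^{-\kappa}g^2(t)=o(V(t))$ almost everywhere. Hence $V$ is slowly varying, and $\Theta(K)<\infty$. Put
$$\epsilon_i:=2^{i\kappa/2}\omega_i\{1+V(2^{-i})\}^{-1/2},$$
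which tends to zero. For large $n$, monotonicity and Potter's inequalities give $V(2^{-i})\le2V(t_k)\max(1,x_i^{-1/2})$. Also $V(0+)\ge1$. Therefore
$$\frac{\Omega(K)}{\sqrt{V(t_k)}}\le C\sum_{i\ge0}\epsilon_i\min(x_i^{1/4},x_i^{-1/2})\to0,\tag{5.5}$$
because the minima have a bounded sum and each tends to zero as $n\to\infty$. By (5.2) and Lemmas 6.2 and 6.3,
$$\sqrt k(\widehat\gamma_{1,k}(K)-\gamma_1)=\gamma_1M(K)+\lambda m_K+o_{\mathbf P}\big(\sqrt{V(t_k)}\big).\tag{5.6}$$
Part (i) now follows from Lemma 6.1, as in Section 5.1.

For (ii), Lemma 6.2 and (5.5) give $\max_jkw_j^2=o_{\mathbf P}(V(t_k))$. By (5.6) and Proposition 6.1, it suffices to show that $\widehat v(K)/V(t_k)\to1$ in probability.

Choose $m=m_n\to\infty$ so slowly that $m=o(k)$, $m\,\Omega^2(K)=o(V(t_k))$ and $V(2m^pt_k)\sim V(t_k)$. The terms $j\le m$ of $\widehat v(K)$ then add up to $o_{\mathbf P}(V(t_k))$. Under (3.4),
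$$S_j=(1+o_{\mathbf P}(1))W_j^p\qquad\text{uniformly in }j\le k.\tag{5.7}$$
By Proposition 6.2(a,b), $R_j=(1+o_{\mathbf P}(1))(j/k)^p$ uniformly in $m\le j\le k$. So $k|I_j|=kR_j/j=(1+o_{\mathbf P}(1))s^{-\theta}$, uniformly for these $j$ and $s\in I_j$.

The mean of $K$ over $I_j$ minimizes the quadratic deviation. Inequality (6.2) therefore gives
$$0\le k|I_j|\int_{I_j}K^2-kw_j^2\le k\rho_j^2/j^2.$$
By Lemma 6.2, $k\sum_{j\ge2}d_j\rho_j^2/j^2=O_{\mathbf P}(\Omega^2(K))$. The $I_j$ with $j>m$ and $d_j=1$ partition $(R_m,1]$, so
$$\widehat v(K)=(1+o_{\mathbf P}(1))V(R_m)+o_{\mathbf P}(V(t_k)).$$
Finally, $t_k\le R_m\le2m^pt_k$ with probability tending to one, so $V(R_m)/V(t_k)\to1$ in probability. ∎

### 5.3. Proof of Theorem 3.3

Lemma 6.4 gives (b)⇒(c), and Theorem 3.2(ii) gives (c)⇒(a). Once the equivalence is known, the last assertion follows from (3.5). We therefore assume (a) and prove (b). We may suppose that $V(0+)=\infty$.

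*Step 1: $g(R_2)/a_n\to0$ in probability.* Fix $j$. Given $\mathcal F_j$, the law of $(L_j,d_j)$ depends only on $z_j$. Let $X^*$ and $Y^*$ be the smallest $X$ and the smallest $Y$ among the $j$ remaining pairs. As $z_j\to\infty$, $\log(X^*/z_j)$ and $\log(Y^*/z_j)$ converge in law to independent exponentials with rates $j/\gamma_1$ and $j/\gamma_2$. So $(L_j,d_j)$ converges conditionally to an exponential with rate $j/\gamma$ and an independent Bernoulli$(p)$ variable. The convergence is uniform over intervals for $L_j$.

On $\{d_2=0\}$, the estimator equals an $\mathcal F_2$-measurable variable plus $g(R_2)L_2$. If also $|g(R_2)|\ge\epsilon a_n$, the event $|\widehat\gamma_{1,k}(K)-b_n|\le xa_n$ confines $L_2$ to an $\mathcal F_2$-measurable interval of length at most $2x/\epsilon$. Hence
$$\mathbf P(|\mathcal N(0,1)|>x)\ge(1-p)\,e^{-4x/(\gamma\epsilon)}\limsup_n\mathbf P(|g(R_2)|\ge\epsilon a_n).$$
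Letting $x\to\infty$ shows that the upper limit is zero.

*Step 2: for every $C>1$,*
$$\Gamma_n(C):=\sup_{t_k/C\le s\le t_k}|g(s)|=o(a_n).$$
Take $m$ large and fixed. By (5.7) and Proposition 6.2(a,b), the event $m^pt_k/2\le R_m\le2m^pt_k$ has probability at least $1/2$ for large $n$. Given $\mathcal F_m$, the events $d_3=\dots=d_m=0$ and $d_3=\dots=d_m=1$ have limiting probabilities $(1-p)^{m-2}$ and $p^{m-2}$. They give $R_2=R_m$ and $R_2=2R_m/m$, respectively.

By Step 1, there are therefore numbers
$$s_n'\in[m^{p-1}t_k,\,4m^{p-1}t_k],\qquad s_n''\in[m^pt_k/2,\,2m^pt_k]$$
at which $g$ is $o(a_n)$. Since $K$ is monotone near zero,
$$\sup_{[s_n',s_n'']}|g|\le s_n''\max(|K(s_n')|,|K(s_n'')|)=o(a_n).$$
For $m$ large enough, $[s_n',s_n'']$ contains $[t_k/C,t_k]$.

*Step 3: $ka_n^2=O(V(t_k))$.* Suppose instead that $V(t_k)=o(ka_n^2)$ along a subsequence. Along it, for every $C>1$,
$$V(t_k/C)\le V(t_k)+\Gamma_n^2(C)\int_{t_k/C}^{t_k}s^{-1-\kappa}ds=o(ka_n^2).$$
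By (5.7) and Proposition 6.2(a,b), we can fix $C$ with $\mathbf P(R_1\ge t_k/C)\ge1/2$ for large $n$. On this event $\widehat\gamma_{1,k}(K)=\widehat\gamma_{1,k}(K_n)$, where $K_n:=K\mathbf 1_{[t_k/C,1]}$. By (5.2), (5.3) and Lemmas 6.1–6.4,
$$\widehat\gamma_{1,k}(K_n)-\gamma_1\int_0^1K_n=O_{\mathbf P}\Big(\sqrt{V(t_k/(2C))/k}\Big)=o_{\mathbf P}(a_n).$$
So $(\widehat\gamma_{1,k}(K)-b_n)/a_n$ lies in a non-random interval of vanishing length with probability at least $1/2-o(1)$. This contradicts (a).

*Step 4.* Given a small $t>0$, let $n$ be the largest index with $t_{k_n}\ge t$. Then $n\to\infty$ as $t\downarrow0$. Since $k_{n+1}/k_n$ is bounded, $t\ge t_{k_n}/C$ for a fixed $C$. Steps 2 and 3 give
$$t^{-\kappa}g^2(t)\le C^\kappa k_n\Gamma_n^2(C)=o(V(t_{k_n}))=o(V(t)).$$
Thus $tV'(t)/V(t)\to0$, and $V$ is slowly varying. ∎

### 5.4. Proof of Theorem 3.4

Let $U(r):=\sum_{i=2}^k\mathbf 1\{R_{i-1}>r\}L_i$. By Fubini's theorem,
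$$\widehat\gamma_{1,k}(K)-\gamma_1\int_0^1K=\int_0^1\{U(r)+\gamma_1\log r\}\,g'(r)\,dr.$$
For (3.6) it is thus enough to show that $\sup_{0<r<1}\sqrt k\,r^a|U(r)+\gamma_1\log r|=O_{\mathbf P}(1)$.

Let $j\ge1$ be the smallest index with $R_j>r$. Then $U(r)=\log(z_j/z_k)$, and
$$|U(r)+\gamma_1\log r|\le\gamma_1|\log(R_j/S_j)|+\gamma_1\log(R_j/r)+|\ell(z_j)-\ell(z_k)|.$$
Put $b:=a/\kappa>1/2$. By Proposition 6.2(d), $r^a\le R_j^a\le O_{\mathbf P}(1)(j/k)^b$ uniformly. We bound the three terms in turn.

- Applying Proposition 6.2(a) on dyadic blocks gives
$$\mathbf E\max_j\sqrt k\,(j/k)^b|\log(R_j/S_j)|\le3\cdot2^b\sum_{i:\,2^i\le k}(2^i/k)^{b-1/2}=O(1).$$
- We have $r^a\log(R_j/r)\le2R_j^a/j$. For $j\ge2$ this follows from $r\ge R_j(1-1/j)$, and for $j=1$ from $a>1/2$. Moreover $\sqrt k(j/k)^b/j\le1$.
- By [B1] with $\epsilon=a/(2\gamma_1)$ and Proposition 6.2(c), $\max_jR_j^a|\ell(z_j)-\ell(z_k)|=O_{\mathbf P}(A(u_n))$.

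This proves (3.6), using only $\sqrt kA(u_n)=O(1)$ from [B2]. Applying (3.6) to $\widehat K_n-K$ settles the case $\widehat k=k$.

For random $\widehat k$, we work at level $2k$. If $\overline H(u_n')=2k/n$, then $u_n'\le u_n$ and $\overline F(u_n)/\overline F(u_n')\ge1/2$. So $u_n/u_n'$ is bounded, and (3.6) also holds with $2k$ in place of $k$.

Let $R_j'$ be the products (2.2) at level $2k$. Extend kernels by zero beyond $1$, and put $K^{(r)}(s):=K(s/r)/r$. If $K(1)=0$, then
$$\widehat\gamma_{1,m}(K)=\widehat\gamma_{1,2k}(K^{(r)})\qquad\text{for }r=R_m',\ m\le2k.$$
Take $r=R_k'\ge1/2$ and, on $\{\widehat k\le2k\}$, $\widehat r=R_{\widehat k}'$. Then $|\log(\widehat r/r)|\le|\log(\widehat k/k)|=o_{\mathbf P}(1)$.

We have $N_a(K^{(r)})=r^{-a}N_a(K)$. By continuity of dilations in $L^1$, the map $r\mapsto K^{(r)}$ is uniformly continuous on $[1/4,1]$ for the norm $N_a$. Hence $N_a(\widehat K_n^{(\widehat r)}-K^{(r)})=o_{\mathbf P}(1)$. This difference has integral zero, so (3.6) at level $2k$ completes the proof. ∎

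**Conclusion.** The restriction $p>1/2$ comes from using kernels that do not vanish at the origin. For the step-averaged estimator, the condition that governs the $\sqrt k$ limit law is the finiteness of its own variance. For the estimator of Necir and Soltane, with a kernel monotone near zero, normality under some normalization is governed by slow variation of $V$. The converse for arbitrary kernels was proved under von Mises conditions on both tails. We have not addressed the estimation of the second-order quantities in Section 3.2.

## 6. Appendix

**Proposition 6.1.** *Let $\pi_j:=\mathbf E[d_j\mid\mathcal F_j]$. Then*
$$\mathbf E[e_j\mid\mathcal F_j]=\mathbf E[\xi_j^2\mid\mathcal F_j]=\pi_j,\qquad\mathbf E[\xi_j^4\mid\mathcal F_j]\le25\pi_j.$$
*In particular, $\xi_k,\xi_{k-1},\dots,\xi_1$ are martingale differences. Let $q_j=q_{j,n}$ be $\mathcal F_j$-measurable, with $\max_j|q_j|\to0$ and $\sum q_j^2d_j\to1$ in probability. Then $\sum q_j\xi_j\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

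*Proof.* Given $\mathcal F_j$, the remaining $j$ pairs are independent copies of $(X,Y)$ conditioned on $X>z_j$ and $Y>z_j$. Let $X^*$ and $Y^*$ be their coordinatewise minima. Then $E:=j\log\{\overline F(z_j)/\overline F(X^*)\}$ is standard exponential and independent of $D:=j\log\{\overline F(z_j)/\overline F(Y^*)\}$. Almost surely, $e_j=\min(E,D)$ and $d_j=\mathbf 1\{E\le D\}$.

Given $D$, both $e_j$ and $d_j$ have mean $1-e^{-D}$, and $\xi_j^2$ has mean
$$\int_0^D(x-1)^2e^{-x}dx+D^2e^{-D}=1-e^{-D}.$$
Also $\xi_j^4\le e_j^4+d_j$, and $e_j^4$ has mean $\int_0^D4x^3e^{-x}dx\le24(1-e^{-D})$. This proves the moment statements.

Choose $\epsilon_n\to0$, $\epsilon_n\le1$, with $\mathbf P(\max|q_j|>\epsilon_n)\to0$. Replace $q_j$ by
$$q_j\mathbf 1\Big\{|q_j|\le\epsilon_n,\ \sum_{i>j}q_i^2d_i\le2\Big\}.$$
With probability tending to one, this changes nothing. Now $\sum q_j^2d_j\le3$, so $\mathbf E\sum q_j^4\pi_j=\mathbf E\sum q_j^4d_j\le3\epsilon_n^2$. Consequently $\sum q_j^2(d_j-\pi_j)\to0$ in $L^2$, and $\sum\mathbf Eq_j^4\xi_j^4\to0$.

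The sum of the conditional variances thus tends to one in probability, and Lyapunov's condition holds. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance). ∎

**Proposition 6.2.** *The following hold.*

*(a) $\mathbf E\max_{m\le j\le k}\log^2(R_j/S_j)\le9/m$ for $1\le m\le k$.*

*(b) $\max_{1\le j\le k}|\log(kW_j/j)|=O_{\mathbf P}(1)$, and for each $\epsilon>0$,*
$$\lim_{m\to\infty}\limsup_n\mathbf P\Big(\max_{m\le j\le k}|\log(kW_j/j)|>\epsilon\Big)=0.$$

*(c) $z_k/u_n\to1$ in probability, and $\max_{1\le j\le k}R_j^{2\gamma_1}z_j/z_k=O_{\mathbf P}(1)$.*

*(d) Under [B3], $\max_{1\le j\le k}kR_j^\kappa/j=O_{\mathbf P}(1)$ and $\max_{1\le j\le k}|I_j|=O_{\mathbf P}(t_k)$.*

*Proof.* Part (a) is a quantitative form of the linear bounds of Gill (1980). Write
$$\log\frac{R_j}{S_j}=\sum_{i=j+1}^k\frac{\xi_i}i+\sum_{i=j+1}^kd_i\Big\{\frac1i+\log\Big(1-\frac1i\Big)\Big\}.$$
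By Doob's inequality, the maximum over $j\ge m$ of the modulus of the first sum has $L^2$ norm at most $2/\sqrt m$. The second sum is at most $\sum_{i>m}i^{-2}\le1/m$ in absolute value.

For (b), let $E_1,E_2,\dots$ be independent standard exponentials. The $W_j$ are jointly distributed as the ratios $(E_1+\dots+E_{j+1})/(E_1+\dots+E_{k+1})$. The strong law of large numbers gives both claims.

For (c), we have $\overline H(z_k)/\overline H(u_n)\to1$ in probability, while $\limsup_t\overline H(tx)/\overline H(t)\le x^{-1/\gamma_1}<1$ for $x>1$. Hence $z_k/u_n\to1$. With probability tending to one, Potter's inequalities give $S_j\le2(z_j/z_k)^{-1/(2\gamma_1)}$ for all $j$. Combine this with (a).

For (d), [B3] gives $W_j\ge cS_j^\kappa$ when $z_k\ge t_0$. The first claim follows from (a) and (b). Then $|I_j|=R_j/j\le O_{\mathbf P}(1)\,t_k\,j^{1/\kappa-1}$, and $\kappa\ge1$. ∎

From now on [B3] is assumed. For $C\ge1$, let $\chi_j:=\mathbf 1\{kR_j^\kappa\le Cj\}$, which is $\mathcal F_j$-measurable. By (d), all the $\chi_j$ equal one with probability arbitrarily close to one when $C$ is large. We may therefore insert them when proving bounds in probability.

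**Proposition 6.3.** *Let $K$ be integrable, and let $\phi$ be continuous with compact support in $(0,1)$. Then*
$$k\sum_{j=1}^kd_jw_j(K)w_j(\phi)=\int_0^1K\phi\,\psi_{z_k}+o_{\mathbf P}(1).$$

*Proof.* Let $\phi$ vanish on $(0,2\epsilon]$. For $s\in(R_0,1]$, let $j=j(s)$ be the index with $d_j=1$ and $s\in I_j$. Put $\widehat\psi(s):=k|I_j|$, and let $\overline\phi(s)$ be the mean of $\phi$ over $I_j$. When $\max|I_j|<\epsilon$, the sum equals $\int_\epsilon^1K\overline\phi\,\widehat\psi$. By Proposition 6.2(d), this event has probability tending to one, and $\overline\phi\to\phi$ uniformly in probability.

For $s\ge\epsilon$, we have $j(s)\ge k\epsilon^\kappa/C$ when all $\chi_j=1$. So, uniformly in $s\ge\epsilon$, Proposition 6.2 gives
$$S_j=s+o_{\mathbf P}(1),\qquad\widehat\psi(s)=(1+o_{\mathbf P}(1))\frac{S_j}{W_j}=(1+o_{\mathbf P}(1))\frac{\overline G(z_k)}{\overline G(z_j)}.$$
Hence, for fixed $0<\eta<\epsilon/2$ and with probability tending to one,
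$$(1-\eta)\psi_{z_k}(s+\eta)\le\widehat\psi(s)\le(1+\eta)\psi_{z_k}(s-\eta),\qquad\epsilon\le s\le1.$$
On $[\epsilon/2,\infty)$, the function $\psi_{z_k}$ is monotone and bounded by $c^{-1}(\epsilon/2)^{-\theta}$. On this event, $\widehat\psi$ is therefore bounded by a constant on $[\epsilon,1]$, and $\int_\epsilon^1|\widehat\psi-\psi_{z_k}|=O(\eta)$. This proves the result for bounded $K$. The general case follows by truncating $K$. ∎

In Lemmas 6.1–6.3, the $O_{\mathbf P}$ bounds hold for non-random integrable functions $K$ that may depend on $n$ and need not have integral one.

**Lemma 6.1.** *The variables $\widehat v(K)^{1/2}$ and $M(K)$ are $O_{\mathbf P}(\|K\|)$. For a fixed kernel with $\|K\|<\infty$,*
$$T(K)=o_{\mathbf P}(1),\qquad\widehat v(K)=\int_0^1K^2\psi_{z_k}+o_{\mathbf P}(1),\qquad\frac{M(K)}{\sqrt{\widehat v(K)}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Proof.* If $\chi_j=1$, then $k|I_j|\le CR_j^{-\theta}\le Cs^{-\theta}$ on $I_j$. By the Cauchy–Schwarz inequality,
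$$\chi_j\,k\Big(\int_{I_j}|K|\Big)^2\le C\int_{I_j}s^{-\theta}K^2(s)\,ds.\tag{6.1}$$
The intervals with $d_j=1$ are disjoint, so $k\sum\chi_jd_jw_j^2\le C\|K\|^2$. By Proposition 6.1, $\mathbf E(\sqrt k\sum\chi_jw_j\xi_j)^2$ has the same bound. This proves the first assertion.

For fixed $K$, (6.1) and $\max|I_j|=o_{\mathbf P}(1)$ give $T(K)=o_{\mathbf P}(1)$, by absolute continuity of the integral.

Both $\widehat v(K)^{1/2}$ and $(\int K^2\psi_{z_k})^{1/2}$ are seminorms in $K$, bounded by $O_{\mathbf P}(1)\|K\|$. By Proposition 6.3, their difference tends to zero for continuous functions of compact support in $(0,1)$. By density, it does so whenever $\|K\|<\infty$.

Finally, apply Proposition 6.1 with $q_j=\sqrt k\,w_j(\int K^2\psi_{z_k})^{-1/2}$. ∎

Suppose that $\omega(1)<\infty$. For $j\ge2$, define the $\mathcal F_j$-measurable variable
$$\rho_j:=\omega(R_j)-\omega(R_j(1-1/j))+2\omega(R_j)/j.$$
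For $s\in I_j$ we have $R_jK(s)=g(s)R_j/s$ and $0\le R_j/s-1\le2/j$. Also $R_{j-1}$ is an endpoint of $I_j$. Hence
$$|R_jK(s)-g_j|\le\rho_j\quad\text{for }s\in I_j,\qquad\text{and so}\qquad|jw_j-g_j|\le\rho_j.\tag{6.2}$$

**Lemma 6.2.** *The variables $\sqrt k\sum_{j\ge2}d_j\rho_j/j$, $T(K)$ and $\Delta(K)$ are $O_{\mathbf P}(\Omega(K))$.*

*Proof.* Consider the indices $j\ge2$ with $2^{-i-1}<R_j\le2^{-i}$. Over these, disjointness gives $\sum d_j/j=\sum d_j|I_j|/R_j\le2$, and hence $\sum d_j\rho_j\le5\omega_i$. If $\chi_j=1$, then $1/j\le2^\kappa C\min(1,x_i^{-1})$. Summing over $i$,
$$\sqrt k\sum_{j\ge2}\chi_jd_j\rho_j/j\le5\cdot2^\kappa C\,\Omega(K).$$
By Proposition 6.1, the same bound holds in expectation with $e_j$ in place of $d_j$.

For $j\ge2$ and $\chi_j=1$,
$$\sqrt k\int_{I_j}|K|\le2\sqrt k\,\omega(R_j)/j\le2^{\kappa+1}C\,\Omega(K).$$
For $j=1$, $\int_{I_1}|K|$ is at most the sum of the $\omega_i$ with $2^{-i-1}<R_1$. If $\chi_1=1$, these $i$ satisfy $x_i\le2^\kappa C$. Hence $T(K)=O_{\mathbf P}(\Omega(K))$.

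Finally, (6.2) gives $\Delta(K)\le e_1T(K)+\sqrt k\sum_{j\ge2}e_j\rho_j/j$, and $\mathbf Ee_1\le1$. ∎

**Lemma 6.3.** *Under [B1] and [B2], $\widehat{\mathcal B}(K)=O_{\mathbf P}(\Theta(K))$. For fixed $K$ with $\Theta(K)<\infty$, $\widehat{\mathcal B}(K)\to\lambda m_K$ in probability.*

*Proof.* By [B1] with $\epsilon=1/(8\gamma_1)$ and Proposition 6.2(c),
$$\ell(z_j)-\ell(z_k)=A(z_k)\{\mu h(z_j/z_k)+r_j\},\qquad r_k=0,\qquad\max_{1\le j\le k}R_j^{1/4}|r_j|=o_{\mathbf P}(1).$$
Also $\sqrt kA(z_k)\to\lambda$ in probability. Summing by parts and grouping the $R_j$ dyadically,
$$\sum_{j=2}^kg_j(r_{j-1}-r_j)=\sum_{j=1}^{k-1}(g_{j+1}-g_j)r_j=o_{\mathbf P}(1)\,\Theta(K).$$

Let $\widehat R(x):=R_{j-1}$ for $z_j\le xz_k<z_{j-1}$, $2\le j\le k$, and $\widehat R(x):=0$ for $xz_k\ge z_1$. Then
$$\widehat{\mathcal B}(K)=\sqrt kA(z_k)\Big\{\mu\int_1^\infty g(\widehat R(x))\,x^{-\beta-1}dx+o_{\mathbf P}(1)\Theta(K)\Big\}.$$
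We have $|g(s)|\le(2s)^{1/4}\Theta(K)$. By Proposition 6.2(c), $\widehat R(x)^{1/4}\le O_{\mathbf P}(1)x^{-1/(8\gamma_1)}$ uniformly in $x$. This proves the first assertion and provides an integrable majorant.

Next, $\max_{1\le j\le k}|R_j-S_j|=o_{\mathbf P}(1)$. For $j\ge\sqrt k$ this follows from Proposition 6.2(a). For smaller $j$, both terms tend to zero uniformly by parts (a) and (d). Since also $\max|I_j|=o_{\mathbf P}(1)$, we get
$$\widehat R(x)=\overline F(xz_k)/\overline F(z_k)+o_{\mathbf P}(1)\xrightarrow{\mathbf P}x^{-1/\gamma_1}.$$
The function $g$ has at most countably many discontinuities. By dominated convergence, the integral tends in probability to
$$\int_1^\infty g(x^{-1/\gamma_1})x^{-\beta-1}dx=\gamma_1\int_0^1s^{\beta\gamma_1}K(s)\,ds.\qquad∎$$

**Lemma 6.4.** *Let the kernel $K$ be monotone near $0$ and of bounded variation on every $[\epsilon,1]$. If $V$ is slowly varying, then (3.3) holds. In any case, the variation function $\omega^{(\tau)}$ associated with $K\mathbf 1_{[\tau,1]}$ satisfies*
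$$\sup_{0<t\le1}t^{-\kappa/2}\omega^{(\tau)}(t)=O\big(V(\tau/2)^{1/2}\big),\qquad\tau\downarrow0.$$

*Proof.* Near zero, $K$ has constant sign and $|K|$ is monotone. Since $K$ is integrable, $g(0+)=0$. For small $t$, let $K_t:=\sup_{[t/2,t]}|K|$. Then $|K|\ge K_t$ throughout $[t/4,t/2]$ or throughout $[t,2t]$. Hence
$$V(t/4)-V(2t)\ge K_t^2\,(t/4)(2t)^{-\theta}.$$
On $[t/2,t]$, both the supremum of $|g|$ and the variation of $g$ are therefore at most
$$2tK_t\le C\,t^{\kappa/2}\{V(t/4)-V(2t)\}^{1/2}.\tag{6.3}$$

If $V$ is slowly varying, the right side is $o(t^{\kappa/2}V(t)^{1/2})$. Summing over $t,t/2,t/4,\dots$ and using Potter's inequalities gives (3.3).

For the second assertion, $\omega^{(\tau)}(t)$ vanishes for $t<\tau$. For $t\ge\tau$, it equals $|g(\tau)|$ plus the variation of $g$ on $[\tau,t]$. Apply (6.3) to the intervals $[2^i\tau,2^{i+1}\tau]$ near zero, bounding each expression in braces by $V(\tau/2)$, and sum the geometric series. The variation away from zero adds only a constant. ∎
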